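\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\hE}{\widehat{\mathbb E}}
\newcommand{\PP}{\mathbb P}
\newcommand{\cO}{\mathcal O}
\newcommand{\G}{\mathrm G}
\newcommand{\A}{\mathrm A}
\newcommand{\U}{\mathrm U}
\newcommand{\M}{\mathrm M}
\newcommand{\bz}{\mathbf z}
\newcommand{\bx}{\mathbf x}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sech}{\operatorname{sech}}

\title{Exactly Minimax Mean Estimation by In-Context Learning:\\ A Sharp Pretraining Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pretrained network can adapt its estimator to a data distribution that it is never told.
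\citet{eppert} proved this for a small attention model that estimates the location of $n$ observations from a hidden family.
With $\widetilde\Omega(n^{1+\epsilon})$ pretraining tasks, their stagewise gradient flow is efficient on Gaussian data, comes within $n^\epsilon$ of the minimax rate on uniform data, and is order-optimal on Gaussian mixtures.
We show that the same flow, stopped differently, is asymptotically minimax with the exact constant in all three families when the gate is a softmax.
In particular, the uniform risk is $(6+o(1))/n^2$.
The number of tasks needed for this has a sharp threshold at $\frac{4}{\log(4/3)}\log\log n$.
Below it, the flow is trapped and the uniform risk is at least $n^{-1-o(1)}$.
For a gated linear unit (GLU), a linear number of tasks gives the rate $n^{-2}$ with an explicit constant, for every prior variance.
The experts need no early stopping.
The proofs rest on a covariance inequality for attention over a Poisson process, a large-deviation count over attention scales, and an energy estimate for the GLU.
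\end{abstract}

\section{Introduction}
In-context learning (ICL), popularized by \citet{brown} and cast as a statistical problem by \citet{garg}, replaces the design of an estimator by pretraining on simulated tasks.
One attraction of this approach is \emph{statistical adaptivity}: a single network may match, in each of several models, a procedure built for that model.
Such guarantees are available for empirical risk minimizers \citep{bai,ma}.
Much less is known about the networks that gradient methods actually reach.

\citet{eppert} gave a guarantee of this second kind for location estimation.
A context is drawn from a Gaussian family or from an alternative, which is uniform or a two-component Gaussian mixture.
Two attention experts interpolate between the sample mean and the mid-range, and a gate learns to choose between them.
Their Theorem~3.1 states that stagewise gradient flow on $\widetilde\Omega(n^{1+\epsilon})$ tasks attains the risks $(1+o(1))/n$, $\cO(n^{-2+\epsilon})$ and $\cO(\sigma_n^2/n)$ in the three families.
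It assumes small prior and initialization variances, and it stops training when an attention parameter reaches a prescribed value.
The authors suggest that a bound on the prior variance may be unavoidable in a simple architecture.

In this paper, \emph{we ask whether learned adaptation loses any accuracy at all, and how many tasks it requires}.
We keep their data model, architectures and flow, and change only the stopping times.
Our contributions are threefold:
\begin{itemize}
\item \textbf{Exact minimax adaptation.}
With softmax gating, the ratio of the trained risk to the known-family minimax risk tends to one in every family (Theorem~\ref{thm:main}(i)).
On uniform data, the flow has to cross a regime in which only a bounded number of observations receive attention, so that the delta method fails.
We prove that the population loss has no stationary point there (Lemma~\ref{lem:poisson}).
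\item \textbf{A sharp task threshold.}
Put $m_\star=\frac4{\log(4/3)}\log\log n$.
With the uniform alternative, $(1+\epsilon)m_\star$ tasks give the exact minimax risk, while $(1-\epsilon)m_\star$ tasks give no polynomial gain over the sample mean (Theorem~\ref{thm:main}(ii)).
With the mixture alternative, any diverging number of tasks is enough.
\item \textbf{The GLU at every prior variance.}
With $\epsilon n$ tasks, the GLU is efficient on Gaussian and mixture data and attains the rate $n^{-2}$ on uniform data (Theorem~\ref{thm:main}(iii)).
We compute the price of learning normalization, and its deterministic part decreases as the prior variance grows.
\end{itemize}

\paragraph{Notation.}
Limits are as $n\to\infty$.
We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm.
A remainder is $\cO_{L^p}(a)$ if its $L^p$ norm is at most $C_pa$ for every finite $p$.
Expectation under family $j$ is $\E_j$.
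The averages over all training tasks and over the $m_j$ tasks of family $j$ are $\hE$ and $\hE_j$.
The symbols $\cO_\PP$ and $o_\PP$ refer to the training tasks, and ``with high probability'' means with probability tending to one.

\section{Problem and architectures}
The three definitions in this section are those of \citet{eppert}, with two experts.

\begin{definition}[Adaptive mean-estimation tasks]
Draw $\mu\sim\mathcal N(0,\sigma_\mu^2)$ and, independently, a uniformly random label $\tau\in\{\G,\A\}$.
The context is $X_i=\mu+\xi_i$, $i\le n$, with noise $\xi_i$ drawn i.i.d.\ from $Q_\tau$.
Here $Q_\G=\mathcal N(0,1)$, and $Q_\A$ is one of
\[
Q_\U=\mathrm{Unif}[-\sqrt3,\sqrt3],\qquad
Q_\M=\tfrac12\mathcal N(-a_n,\sigma_n^2)+\tfrac12\mathcal N(a_n,\sigma_n^2),\quad a_n=\sqrt{1-\sigma_n^2}.
\]
A training task reveals $(\mathbf X,\mu)$ and hides $\tau$.
\end{definition}

\paragraph{Risk and lower bounds.}
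Let $R_{j,n}(\widehat\mu;\mu)$ be the mean-squared error on a fresh context from family $j$ at location $\mu$, and let $R_{j,n}(\widehat\mu)$ be its prior average.
The minimax risks $R^\star_{j,n}=\inf_{\widetilde\mu}\sup_\mu R_{j,n}(\widetilde\mu;\mu)$ satisfy
\[
R^\star_{\G,n}=\frac1n,\qquad R^\star_{\U,n}=\frac6{(n+1)(n+2)},\qquad R^\star_{\M,n}\ge\frac{\sigma_n^2}n .
\]
The first two values are the risks of the mean and the mid-range.
These are the Pitman estimators of their families and hence minimax \citep[Chapters 3 and 5]{lehmann}.
The third bound follows by revealing the mixture components.

\subsection{Architecture}
\begin{definition}[Transformer architecture]
An attention head and an expert compute
\[
h(\bx,\lambda)=\frac{\sum_ix_ie^{\lambda x_i}}{\sum_ie^{\lambda x_i}},\qquad
g(\bx,\lambda)=\frac{h(\bx,\lambda)+h(\bx,-\lambda)}2 .
\]
The feature $\bz(\bx)\in\mathbb R^d$ is obtained from $(h(\bx,\omega_1),\dots,h(\bx,\omega_d))$ by subtracting the mean coordinate and scaling to unit norm.
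The output is $\widehat\mu=\sum_{k=1}^2w_k\,g(\bx,\lambda_k)$, where
\[
w_k=\frac{e^{\langle\bz,\theta_k\rangle}}{e^{\langle\bz,\theta_1\rangle}+e^{\langle\bz,\theta_2\rangle}}
\qquad\text{or}\qquad
w_k=\sigma(\langle\bz,\theta_k\rangle)=\frac1{1+e^{-\langle\bz,\theta_k\rangle}} .
\]
The first gate is the softmax mixture of experts (MoE), and the second is the GLU.
Initialization draws $\omega_1,\dots,\omega_d\sim\mathcal N(0,1)$, $\lambda_k\sim\mathrm{Unif}[-1,1]$ and $\theta_k\sim\mathcal N(0,\sigma_\theta^2I_d)$ independently.
Only $\theta$ and $\lambda$ are trained.
\end{definition}

The gates depend on the noise alone, and $g(\mathbf X,\lambda)=\mu+g(\xi,\lambda)$.
We abbreviate the \emph{centered} expert $g(\xi,\lambda)$ by $g(\lambda)$ and put $g_k=g(\lambda_k)$.
Then
\begin{equation}\label{eq:residual}
e:=\widehat\mu-\mu=f+\mu r,\qquad f=w_1g_1+w_2g_2,\qquad r=w_1+w_2-1 ,
\end{equation}
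with $r=0$ for the softmax MoE.

\subsection{Training protocol}
\begin{definition}[Stagewise gradient flow training]
Given $m$ independent tasks, let $\hat{\mathcal L}_m=\frac12\hE[e^2]$.
Stage~1 runs $\dot\theta=-\nabla_\theta\hat{\mathcal L}_m$ on $[0,t_\theta]$ with $\lambda$ frozen.
Stage~2 runs $\dot\lambda=-\nabla_\lambda\hat{\mathcal L}_m$ on $[t_\theta,t_\lambda]$ with $\theta$ frozen, on the same tasks.
\end{definition}

The loss is smooth and nonnegative, so both flows exist for all time.
Since $g$ is even in $\lambda$, we may relabel the experts and assume $0<\lambda_1(0)<\lambda_2(0)<1$.
Put
\[
\Sigma^{(j)}(\lambda,\lambda')=\lim_n n\E_j[g(\lambda)g(\lambda')],\qquad
\Sigma^{(j)}_{kl}=\Sigma^{(j)}(\lambda_k(0),\lambda_l(0)).
\]

\section{Main results}
\begin{theorem}[Main result; proof in Appendix~\ref{app:main}]\label{thm:main}
Fix $\epsilon\in(0,1)$, $d\ge3$ and arbitrary $\sigma_\mu^2,\sigma_\theta^2>0$.
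Let $m\to\infty$ with $m\in\operatorname{poly}(n)$.
For the mixture alternative, assume $n^{-1+\epsilon}\le\sigma_n^2=o(1)$.
Take $t_\theta=n^3$ for the softmax MoE and $t_\theta=n^2/\log n$ for the GLU, and set
\[
m_\star=\frac{4}{\log(4/3)}\,\log\log n .
\]
For almost every initialization, the trained estimator satisfies the following, uniformly over all $t_\lambda\ge n^5$.
\begin{enumerate}
\item[(i)] \emph{Softmax MoE.}
For the uniform alternative, suppose $m\ge(1+\epsilon)m_\star$.
Then
\[
R_{\G,n}(\widehat\mu)=\frac{1+o_\PP(1)}n,\qquad
R_{\A,n}(\widehat\mu)=\begin{cases}(6+o_\PP(1))/n^2,&\text{uniform},\\ (1+o_\PP(1))\,\sigma_n^2/n,&\text{mixture}.\end{cases}
\]
The risk is the same at every location, so $\sup_\mu R_{j,n}(\widehat\mu;\mu)/R^\star_{j,n}\to1$ in probability for $j\in\{\G,\A\}$.
\item[(ii)] \emph{Sharpness.}
For the softmax MoE with the uniform alternative and $m\le(1-\epsilon)m_\star$, with high probability,
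\[
R_{\U,n}(\widehat\mu)\ge n^{-1}\exp\bigl(-(\log n)^{1-\epsilon/10}\bigr)=n^{-1-o(1)} .
\]
\item[(iii)] \emph{GLU.}
Suppose $m\ge\epsilon n$.
The Gaussian and mixture risks are as displayed in (i), and
\[
n^2R_{\U,n}(\widehat\mu)=6+\Biggl(\frac{\Sigma^{(\U)}_{12}+\Sigma^{(\U)}_{22}}{2\sigma_\mu}+\sqrt{\frac{2n\Sigma^{(\U)}_{22}}m}\;N_n\Biggr)^2+o_\PP(1).
\]
Here $N_n$ is a standard normal variable determined by the training tasks, and $0<\Sigma^{(\U)}_{22}<\Sigma^{(\U)}_{12}<1$.
Moreover, $R_{j,n}(\widehat\mu;\mu)\le2R_{j,n}(\widehat\mu)+\mu^2\,\cO_\PP(n^{-2})$ for all $\mu$.
\end{enumerate}
\end{theorem}

By dominated convergence, the conclusions also hold with probability taken jointly over the initialization and the tasks.
Every instance of Theorem~3.1 of \citet{eppert} falls under part (i) or (iii).
Table~\ref{tab} compares the guarantees.

\begin{table}[ht]
\centering\small
\caption{Guarantees for stagewise training. The Gaussian risk is $(1+o(1))/n$ in all columns.}\label{tab}
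\begin{tabular}{@{}llll@{}}
\toprule
&\citet{eppert}&Softmax MoE, here&GLU, here\\
\midrule
Uniform risk&$\cO(n^{-2+\epsilon})$&$(6+o(1))/n^2$&$\cO(n^{-2})$, explicit\\
Mixture risk&$\cO(\sigma_n^2/n)$&$(1+o(1))\sigma_n^2/n$&$(1+o(1))\sigma_n^2/n$\\
Tasks, uniform&$\widetilde\Omega(n^{1+\epsilon})$&$(1+\epsilon)m_\star$, sharp&$\epsilon n$\\
Tasks, mixture&$\widetilde\Omega(n^{1+\epsilon})$&any $m\to\infty$&$\epsilon n$\\
$\sigma_\mu^2,\sigma_\theta^2$&small&arbitrary&arbitrary\\
End of Stage 2&a hitting time&any $t_\lambda\ge n^5$&any $t_\lambda\ge n^5$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Pretraining dynamics}
The lemmas below use the assumptions of Theorem~\ref{thm:main}, including $m\ge\epsilon n$ for the GLU.
Let $M_j$ be the moment-generating function of $Q_j$.
The population feature $\bar\bz_j$ is $\bz$ with $h(\cdot,\omega)$ replaced by $(\log M_j)'(\omega)$.
A bar and a subscript $j$ indicate evaluation at $\bar\bz_j$, as in $\bar w_{kj}$ and $\bar r_j$.
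Set $k_\G=1$, $k_\A=2$ and $\gamma=n/t_\theta$.
Thus $\gamma=n^{-2}$ for the softmax MoE and $\gamma=(\log n)/n$ for the GLU.

\subsection{Stage 1: gating dynamics}
\begin{lemma}[Gating dynamics; proof in Appendix~\ref{app:gate}]\label{lem:gate}
At time $t_\theta$,
\[
\max_{k,j}|\bar w_{kj}-\mathbf 1\{k=k_j\}|=\cO_\PP(\gamma),\qquad\|\theta\|=\cO_\PP(\log n).
\]
For the GLU, in addition,
\begin{equation}\label{eq:rbar}
n\sigma_\mu^2\,\bar r_j=-\tfrac12\bigl(\Sigma^{(j)}_{1k_j}+\Sigma^{(j)}_{2k_j}\bigr)-n\hE_j\bigl[\mu\,g(\lambda_{k_j}(0))\bigr]+o_\PP(1)=\cO_\PP(1).
\end{equation}
\end{lemma}

\paragraph{Proof sketch.}
For the softmax MoE, the sum of the two routing margins increases, and the margins stay within a constant of each other.
Only the signs of four empirical covariance gaps matter, so any diverging $m$ suffices.
For the GLU, the normalization error perturbs this flow at a rate that grows with $\sigma_\mu^2$.
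The same error dissipates $\|\theta_1+\theta_2\|^2$, so its total effect is bounded.

\subsection{Stage 2: expert dynamics}
For the mixture and $\delta\in(0,1)$, define $\lambda_\pm>0$ by $a_n\sech^2(a_n\lambda_-)=\delta\sigma_n$ and $\lambda_+=\delta/\sigma_n$.

\begin{lemma}[Expert dynamics; proof in Appendix~\ref{app:expert}]\label{lem:expert}
Fix $\delta\in(0,1)$.
With high probability, for all $t\ge n^5$, we have $|\lambda_1(t)|\le\delta$ and
\[
\begin{cases}
\lambda_2(t)\ge n/\delta,&\text{uniform, }m\ge(1+\epsilon)m_\star,\\
\lambda_2(0)\le\lambda_2(t)\le\exp((\log n)^{1-\epsilon/9}),&\text{uniform, }m\le(1-\epsilon)m_\star,\\
\lambda_-\le\lambda_2(t)\le\lambda_+,&\text{mixture}.
\end{cases}
\]
\end{lemma}

When $\lambda_2\asymp n$, the uniform observations near each endpoint converge to a Poisson process.
The sign of the population gradient is then decided by the following inequality.

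\begin{lemma}[Attention over a Poisson process; proof in Appendix~\ref{app:poisson}]\label{lem:poisson}
Let $u_0=0$, and let $u_1,u_2,\dots$ be a Poisson process of rate $\nu$ on $(0,\infty)$.
Let $B$ and $V$ be the mean and variance of the probability measure proportional to $\sum_{i\ge0}e^{-u_i}\delta_{u_i}$.
Then $\Cov(B,V)>0$ for every $\nu>0$.
\end{lemma}

\paragraph{Origin of the threshold.}
To reach the mid-range, $\log\lambda_2$ must travel a distance of about $\log n$.
Well-separated scales use different order statistics and are nearly independent.
At a typical scale, the error of the expert and its derivative are nearly Gaussian with correlation $-1/2$.
The empirical gradient therefore has the wrong sign with probability roughly $(3/4)^{m_\U/2}$, and one wrong sign stops the flow.
Since $m_\U\approx m/2$, the balance $(3/4)^{m/4}\log n=1$ gives $m=m_\star$.

\subsection{Efficiency of the final estimator}
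\begin{lemma}[Accuracy of the final estimator; proof in Appendix~\ref{app:accuracy}]\label{lem:accuracy}
On a fresh context from family $j$, at $\theta=\theta(t_\theta)$ and uniformly over $\lambda$,
\begin{gather*}
R_{j,n}(\widehat\mu)=\|f\|_2^2+\sigma_\mu^2\|r\|_2^2,\qquad\|r-\bar r_j\|_2=o_\PP(1/n),\\
\|f-g_{k_j}\|_2\le\cO_\PP(\gamma)(\|g_1\|_2+\|g_2\|_2)+o(1/n).
\end{gather*}
\end{lemma}

\section{Related work}
\paragraph{In-context location estimation.}
The closest work is \citet{eppert}.
Besides their model, we use their feature geometry and covariance calculations, stated in Lemma~\ref{lem:import}.
We also follow them in separating expert, routing and normalization errors, and in two estimates for the effect of Gaussian tasks on $\lambda_2$, credited where they occur.
Their GLU analysis uses Tikhonov's theorem and treats $\sigma_\mu^2$ as small. Our energy estimate replaces that step.

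\paragraph{Training dynamics of attention.}
\citet{zhang} and \citet{chen} analyze gradient flow for in-context linear regression, and \citet{wu} study how many tasks that problem needs.
For threshold estimation, \citet{le} control empirical gradients relative to the signal at each attention scale, and certify growth up to the scale $(m\wedge n)/\log(mn)$.
We also argue scale by scale.
We go past the scale $n$, and we determine the exponential rate of the failure probability at each scale, which yields a matching lower bound.

\paragraph{Adaptive estimation.}
Efficient adaptation for regular symmetric densities is classical \citep{stone}.
\citet{kao}, \citet{compton} and \citet{wang} design estimators that also achieve faster rates for irregular densities, up to logarithmic or constant factors, over much larger classes than ours.
Weak correlation between dyadic quantile scales is central to \citet{wang}.
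Our question is what gradient flow learns from a finite set of tasks.

\section{Discussion}
Our results concern stagewise training with two experts. Joint training remains open.
Part (ii) is a lower bound for this flow and schedule, since a hand-designed estimator needs no pretraining.
The constant in part (iii) is likewise specific to the stated schedule.
It diverges as $m/n$ decreases to zero, because the GLU has to estimate its own normalization from the tasks.
All statements are asymptotic, and we report no experiments.
In particular, the threshold identifies a mechanism and should not be read as a task budget at practical context lengths.

\section{Conclusion}
Stagewise gradient flow with softmax gating adapts to the hidden family at no first-order cost in risk, and $\Theta(\log\log n)$ tasks are necessary and sufficient for it to do so with the uniform alternative.
The GLU attains the minimax rates from linearly many tasks at every prior variance.

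\appendix
\section{Outline}
\paragraph{Proof map.}
Appendix~\ref{app:main} derives the theorem from the accuracy bound (Appendix~\ref{app:accuracy}), the gating analysis (Appendix~\ref{app:gate}) and the expert analysis (Appendix~\ref{app:expert}).
Appendix~\ref{app:aux} states the classical tools and proves two elementary lemmas. It depends on nothing else and can be read first.

\paragraph{Conventions.}
We fix an initialization for which Lemma~\ref{lem:import} holds and take $n$ large.
The proofs use finitely many statistics of the training set that are $\cO_\PP$ or $o_\PP$ of a given rate.
For arbitrary $\eta>0$, we work on an event of probability at least $1-\eta$ on which these bounds are deterministic, and we drop the subscript $\PP$.
Constants may depend on $\eta$, the initialization and the fixed parameters.

\begin{lemma}[{\citealp[Appendices B and F]{eppert}}]\label{lem:import}
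For almost every initialization the following hold.
\begin{enumerate}
\item[(a)] Before normalization, the centered population features have norms bounded away from zero. Also $\rho=\langle\bar\bz_\G,\bar\bz_\A\rangle$ lies in $[0,1-c]$ for some $c>0$ and all large $n$.
\item[(b)] $\Sigma^{(\G)}(\lambda,\lambda')=\cosh(\lambda\lambda')+\lambda\lambda'\sinh(\lambda\lambda')$ and $\Sigma^{(\M)}(\lambda,\lambda')=\sech^2\lambda\,\sech^2\lambda'$. For both alternatives,
\[
\Sigma^{(\G)}_{11}<\Sigma^{(\G)}_{12}<\Sigma^{(\G)}_{22},\qquad 1>\Sigma^{(\A)}_{11}>\Sigma^{(\A)}_{12}>\Sigma^{(\A)}_{22}>0 .
\]
\item[(c)] $\frac d{d\lambda}\Sigma^{(\U)}(\lambda,\lambda)<0$ for every $\lambda>0$.
\end{enumerate}
\end{lemma}

\paragraph{Basic estimates.}
The derivative $\partial_\lambda^qh(\xi,\lambda)$ is the cumulant of order $q+1$ of the tilted empirical law.
Apply Lemma~\ref{lem:linear} with $W_i=e^{\pm\lambda\xi_i}/M_j(\lambda)$ and $V_i=\xi_i$.
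The population terms cancel by symmetry, so for $q\le2$,
\begin{equation}\label{eq:linear}
g^{(q)}(\lambda)=\frac1n\sum_i\partial_\lambda^q\varphi_\lambda(\xi_i)+\cO_{L^p}(1/n),\qquad
\varphi_\lambda(x)=\partial_\lambda\frac{\sinh(\lambda x)}{M_j(\lambda)} .
\end{equation}
The summands are centered, and the bound is uniform over bounded $\lambda$.
For the mixture it is uniform over $0\le\lambda\le1/\sigma_n$, because then $W_i\le2e^{|G_i|}$, where $G_i$ is the standardized within-component noise.
The same lemma and Lemma~\ref{lem:import}(a) give $\Delta\bz:=\bz-\bar\bz_j=\cO_{L^p}(n^{-1/2})$.

Write $\xi_*=\max_i|\xi_i|$.
For every $\lambda$, we have $|g|\le\xi_*$, $|g'|\le\xi_*^2$ and $|g''|\le8\xi_*^3$.
Call a context \emph{regular} if
\[
\|\Delta\bz\|\le n^{-1/2+\epsilon/10},\qquad\xi_*\le\log n,\qquad\sup_{|\lambda|\le1}|g(\lambda)|\le n^{-2/5}.
\]
In particular $\|\Delta\bz\|\le n^{-2/5}$.
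By Markov's inequality, sub-Gaussian tails and Lemma~\ref{lem:sup}, the probability of an irregular context decays faster than any power of $n$.
We may thus assume that every training context is regular and that every training location has $|\mu|\le\log n$.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Fix $\delta\in(0,1)$ and use Lemma~\ref{lem:expert}.
The constants in the $\cO(\delta)$ terms below are absolute.

Under $\G$, \eqref{eq:linear} gives $n\|g_1\|_2^2=1+\cO(\delta)+o(1)$, and $\gamma\|g_2\|_2\le\gamma\|\xi_*\|_2=o(n^{-1/2})$.
Under $\A$, we have $\gamma\|g_1\|_2=\cO(\gamma n^{-1/2})=o(1/n)$.
In cases (i) and (iii), Lemma~\ref{lem:unif}(c) and \eqref{eq:mix} give
\[
n\|g_2\|_2=\sqrt6+\cO(\delta)+o(1)\quad\text{under }\U,\qquad
\frac{\sqrt n}{\sigma_n}\|g_2\|_2=1+\cO(\delta)+o(1)\quad\text{under }\M .
\]
Since $\delta$ is arbitrary, Lemma~\ref{lem:accuracy} shows that $\|f\|_2^2$ has the values displayed in (i).
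For the softmax MoE, $e=f$ does not depend on $\mu$, which proves (i).

For the GLU, the risk has the additional term $\sigma_\mu^2\bar r_j^2+o(n^{-2})=\cO(n^{-2})$.
It is negligible under $\G$, and also under $\M$ because $n\sigma_n^2\to\infty$.
Under $\U$, condition on the labels and the noise.
Then $n\hE_\U[\mu g(\lambda_2(0))]/\sigma_\mu$ is a centered Gaussian variable with variance
\[
\frac{n^2}{m_\U}\hE_\U[g(\lambda_2(0))^2]=\frac nm\bigl(2\Sigma^{(\U)}_{22}+o_\PP(1)\bigr).
\]
Let $N_n$ be its standardization and substitute into \eqref{eq:rbar}.
The fixed-location bound follows from $(f+\mu r)^2\le2f^2+2\mu^2r^2$.
This proves (iii).

For (ii), Lemma~\ref{lem:unif}(a),(b) and Cauchy--Schwarz give $\E Y_1^2\ge c$.
Hence $\|g_2\|_2^2\ge c/(n\lambda_2)$ by \eqref{eq:Y}.
The upper bound on $\lambda_2$ in Lemma~\ref{lem:expert}, together with Lemma~\ref{lem:accuracy}, gives the claim.\qed

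\section{Accuracy of the final estimator}\label{app:accuracy}
In both architectures, each gate is a sigmoid of a linear function of $\bz$, and $\log\sigma$ and $\log(1-\sigma)$ are $1$-Lipschitz.
On a regular context from family $j$, Lemma~\ref{lem:gate} therefore gives
\begin{equation}\label{eq:gates}
\begin{gathered}
|w_k-\mathbf 1\{k=k_j\}|\le C\gamma,\qquad|w_k-\bar w_{kj}|\le\gamma n^{-1/2+\epsilon/5},\\
|r-\bar r_j|\le n^{-5/4},\qquad|\bar r_j|\le C/n .
\end{gathered}
\end{equation}
\begin{proof}[Proof of Lemma~\ref{lem:accuracy}]
The identity follows from \eqref{eq:residual}, since $\mu$ is centered and independent of $(f,r)$.
On regular contexts, the two bounds follow from \eqref{eq:gates}.
Irregular contexts contribute less than any inverse power of $n$, because $0\le w_k\le1$ and $|g_k|\le\xi_*$.
\end{proof}

\section{Gating-layer dynamics}\label{app:gate}
In this appendix, a dot denotes the derivative in $s=t/n$, and $w_k'=w_k(1-w_k)$.
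By \eqref{eq:linear} and Chebyshev's inequality,
\[
\hat\Sigma^{(j)}_{kl}:=\frac{m_j}m\,n\hE_j[g_kg_l]=\tfrac12\Sigma^{(j)}_{kl}+o_\PP(1).
\]
Lemma~\ref{lem:import}(b) then gives, for $l=1,2$,
\begin{equation}\label{eq:gaps}
\hat\Sigma^{(\G)}_{2l}-\hat\Sigma^{(\G)}_{1l}\in[c,C],\qquad\hat\Sigma^{(\A)}_{1l}-\hat\Sigma^{(\A)}_{2l}\in[c,C].
\end{equation}

\subsection{Growth of the routing margins}
\begin{lemma}[Balanced margins]\label{lem:margin}
Let $\vartheta:[0,s_1]\to\mathbb R^d$ be $C^1$, and put $u=\langle\vartheta,\bar\bz_\G\rangle$ and $v=-\langle\vartheta,\bar\bz_\A\rangle$.
Suppose
\[
\dot\vartheta=\alpha\bar\bz_\G-\beta\bar\bz_\A+\zeta,\qquad\|\zeta\|\le\tfrac{1-\rho}4(\alpha+\beta)+\chi,
\]
where $\alpha e^{|u|},\beta e^{|v|}\in[c_0,C_0]$ with $c_0>0$, $\chi\ge0$, and $\|\vartheta(0)\|+\int_0^{s_1}\chi\le C_0$.
Then, with constants depending only on $c_0$, $C_0$ and a lower bound for $1-\rho$,
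\[
u(s),v(s)=\log(1+s)+\cO(1),\qquad\|\vartheta(s)\|+\int_0^s(\alpha+\beta)\le C\log(2+s).
\]
\end{lemma}
\begin{proof}
Let $J(s)=\int_0^s(\alpha+\beta)$.
We have $\|\vartheta\|\le2J+C$ and
\begin{equation}\label{eq:sum}
\tfrac{1-\rho}2(\alpha+\beta)-2\chi\le\dot u+\dot v\le2(\alpha+\beta)+2\chi .
\end{equation}
Choose $D>0$ with $C_0e^{-D}\le c_0/3$.
By \eqref{eq:sum}, there is a constant $J_0$ such that $u+v\ge D$ whenever $J\ge J_0$.
While $J\le J_0$, the difference $u-v$ is bounded.
If $J\ge J_0$ and $u-v\ge D$, then $u\ge|v|+D$, so $\alpha\le\beta/3$ and
\[
\dot u-\dot v\le(1+\rho)(\alpha-\beta)+\tfrac12(\alpha+\beta)+2\chi\le2\chi .
\]
The same holds with $u$ and $v$ exchanged.
Hence $|u-v|\le C$ throughout.

Also $u+v\ge-C$ by \eqref{eq:sum}, so $\alpha+\beta\asymp e^{-(u+v)/2}$.
Using \eqref{eq:sum} again, $u+v$ differs by at most $2\int\chi$ from a function $y$ with $\dot y\asymp e^{-y/2}$.
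Integration gives $e^{y/2}\asymp1+s$, and all the claims follow.
\end{proof}

\subsection{Proof of the softmax MoE part of Lemma~\ref{lem:gate}}
The sum $\theta_1+\theta_2$ is constant, and $\vartheta=\theta_1-\theta_2$ satisfies $\dot\vartheta=-2n\hE[w_1'f(g_1-g_2)\bz]$.
While $\|\vartheta\|\le\log^2n$, regularity gives
\[
\dot\vartheta=-2\sum_j\bar w'_{1j}\Bigl[\bar\bz_j\sum_l\bar w_{lj}\bigl(\hat\Sigma^{(j)}_{1l}-\hat\Sigma^{(j)}_{2l}\bigr)+\cO(n^{-2/5}\log^2n)\Bigr].
\]
By \eqref{eq:gaps}, Lemma~\ref{lem:margin} applies with $\chi=0$.
It gives $\|\vartheta\|\le C\log n$ for $s\le n^2$, so the level $\log^2n$ is never reached.
At $s=n^2$, the gate errors are $\cO(e^{-u}+e^{-v})=\cO(n^{-2})$.\qed

\subsection{Proof of the GLU part of Lemma~\ref{lem:gate}}
Put $\psi=(\theta_1+\theta_2)/2$, $\vartheta=(\theta_1-\theta_2)/2$, $x=\langle\psi,\bz\rangle$, $y=\langle\vartheta,\bz\rangle$ and $S=w_1'+w_2'$.
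Then $w_1=\sigma(x+y)$, $w_2=\sigma(x-y)$, and
\begin{equation}\label{eq:r}
r=\frac{\sinh x}{\cosh x+\cosh y},\qquad\partial_xr=S,\qquad|\partial_yr|=|w_1'-w_2'|\le|r|,\qquad S|x|\le(1+|x|)|r| .
\end{equation}
The last inequality uses $\partial_x\log r\le\coth x$ for $x>0$.
Write $\bar S=\bar S_\G+\bar S_\A$ and $s_1=t_\theta/n=n/\log n$.
Since $\mu$ is centered and independent of the noise, and $m\ge\epsilon n$,
\[
\hat v_j:=\frac{m_j}m\hE_j[\mu^2]=\frac{\sigma_\mu^2}2+o_\PP(1),\qquad
D_{kj}:=\frac{m_j}mn\hE_j[\mu g_k]=\cO_\PP(1),
\]
and $n\|\hE_j[\mu g_k\Delta\bz]\|=\cO_\PP(n^{-1/2})$.

We argue up to the first time $s\le s_1$ at which $\|\theta\|$ or $\int_0^s\bar S$ reaches $\log^2n$.
The flow is
\[
\dot\theta_k=-n\hE\bigl[(\mu^2r+\mu(f+rg_k)+fg_k)\,w_k'\bz\bigr].
\]
Within distance $n^{-2/5}$ of $\bar\bz_j$, the first two $\bz$-derivatives of $w_lw_k'\bz$ and $rw_k'\bz$ are $\cO(\bar w'_{kj}\log^4n)$.
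Expand these functions to order zero in the term $fg_k$, and to order one in the terms linear in $\mu$.
The first-order terms are controlled by the bound on $\hE_j[\mu g_k\Delta\bz]$.
The remainders are controlled by $n\hE_j|g_kg_l|\,n^{-2/5}$ and $n\hE_j|\mu g_l|\,n^{-4/5}$, which are both $\cO_\PP(n^{-3/10})$.
Therefore
\begin{equation}\label{eq:glu}
\dot\theta_k=-n\hE[\mu^2rw_k'\bz]-\sum_j\bar w'_{kj}\bar\bz_j\Bigl[\sum_l\bar w_{lj}\bigl(D_{lj}+\hat\Sigma^{(j)}_{kl}\bigr)+\bar r_jD_{kj}\Bigr]+\cO(n^{-1/4}\bar S).
\end{equation}

\emph{Energy estimate.}
Let $Q=n\hE[\mu^2rSx]$ and $P=\sum_j\bar S_j|\bar x_j|$.
Every task contributes nonnegatively to $Q$.
By \eqref{eq:glu}, for a constant $C_1\ge1$,
\[
\tfrac d{ds}\|\psi\|^2\le-Q+C_1P+Cn^{-1/4}\bar S\|\psi\| .
\]
We claim that
\begin{equation}\label{eq:absorb}
C_1P\le Q/2+C(1+\|\psi\|)(n^{-1}+n^{-1/4}\bar S).
\end{equation}
A family with $|\bar x_j|\le n^{-1/4}$ is covered by the last term.
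Otherwise, regularity and \eqref{eq:r} show that $x$, $r$ and $S$ are within a factor $1+o(1)$ of their barred values on every task of family $j$.
That family then contributes at least $\frac12\hat v_jn|\bar r_j|\bar S_j|\bar x_j|$ to $Q$.
If $\hat v_jn|\bar r_j|\ge4C_1$, half of this contribution absorbs $C_1\bar S_j|\bar x_j|$.
If not, \eqref{eq:r} gives $\bar S_j|\bar x_j|\le C(1+\|\psi\|)/n$.
This proves \eqref{eq:absorb}.
Since $\int(n^{-1}+n^{-1/4}\bar S)\le1$, Gronwall's inequality and \eqref{eq:absorb} yield
\begin{equation}\label{eq:energy}
\sup\|\psi\|+\int(Q+P)\le C .
\end{equation}

\emph{Expert selection.}
Now $x$ is bounded, so $w_k'\asymp e^{-|y|}$, $w_1+w_2\asymp1$ and $|r|\asymp S|x|$.
Subtract the two equations \eqref{eq:glu}.
By \eqref{eq:r}, the first terms differ in norm by at most $n\hE[\mu^2r^2]\le CQ$.
In the second terms, replacing $\bar w'_{2j}$ by $\bar w'_{1j}$ and dropping $\bar r_jD_{kj}$ costs $\cO(P)$.
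The terms $D_{lj}$ then cancel, and
\[
2\dot\vartheta=-\sum_j\bar w'_{1j}\bar\bz_j\sum_l\bar w_{lj}\bigl(\hat\Sigma^{(j)}_{1l}-\hat\Sigma^{(j)}_{2l}\bigr)+\cO(n^{-1/4}\bar S+Q+P).
\]
By \eqref{eq:gaps} and \eqref{eq:energy}, Lemma~\ref{lem:margin} applies with $\chi=C(Q+P)$.
Thus $\|\theta\|+\int\bar S\le C\log n$, and the level $\log^2n$ is not reached before $s_1$.
The gate errors at $s_1$ are $\cO(1/s_1)=\cO(\gamma)$.

\emph{Normalization.}
On $[s_1/2,s_1]$, we have $\bar S_j\asymp1/s_1$ and $n|\bar r_j|\le C\log n$, and regularity gives $|r-\bar r_j|\le n^{-5/4}$.
So \eqref{eq:glu} becomes
\[
\dot\theta_k=-\sum_j\bar w'_{kj}\bar\bz_j\bigl(\hat v_jn\bar r_j+D_{k_jj}+\hat\Sigma^{(j)}_{kk_j}\bigr)+o(1/s_1).
\]
Let $c_j=D_{k_jj}+\frac12(\hat\Sigma^{(j)}_{1k_j}+\hat\Sigma^{(j)}_{2k_j})$ and $F_j=\hat v_jn\bar r_j+c_j$.
Since $|\bar w'_{1j}-\bar w'_{2j}|\le|\bar r_j|\le C(1+|F_j|)/n$,
\[
2\dot\psi=-\sum_j\bar\bz_j\bar S_jF_j+o(1/s_1)(1+\|F\|),\qquad\|\dot\vartheta\|\le C(1+\|F\|)/s_1 .
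\]
Define $x_j^*(s)$ by $\hat v_jn\,r(x_j^*,\bar y_j)+c_j=0$, and put $b_j=\bar x_j-x_j^*$.
We have $\partial_xr(x,\bar y_j)\asymp1/s_1$ for bounded $x$.
Hence $x_j^*$ exists and is $\cO(s_1/n)$, and $F_j$ equals $b_j$ times a positive factor of order $n/s_1$.
Implicit differentiation and \eqref{eq:r} give $|\dot x_j^*|\le C(1+\|F\|)/n$.

Let $\mathbf Z$ be the Gram matrix of $(\bar\bz_\G,\bar\bz_\A)$ and let $H=b^\top\mathbf Z^{-1}b$. Then
\[
\dot H=-\sum_jb_j\bar S_jF_j+o(1/s_1)\|b\|(1+\|F\|)\le-\frac{cn}{s_1^2}H+o(1/s_1)\sqrt H .
\]
Integrating over $[s_1/2,s_1]$ gives $\sqrt{H(s_1)}\le Cn^{-c/4}+o(s_1/n)=o(s_1/n)$.
Thus $F(s_1)=o(1)$, which is \eqref{eq:rbar}.\qed

\section{Attention-expert dynamics}\label{app:expert}
\subsection{Proof of Lemma~\ref{lem:poisson}}\label{app:poisson}
Notation in this proof is local.
Let $Z=\sum_{i\ge0}e^{-u_i}>1$, $\pi=1/Z$, $\beta=\E B$ and $x=B-\beta$.
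For a new point $u$, write $y=e^{-u}$ and $w=u-\beta$.
Adding this point changes $x$ to
\[
x_y=\frac{Zx+yw}{Z+y}=\frac Z{Z+y}(x+\pi yw).
\]
Integrals in $y$ run over $(0,1)$, and $\int y^au^k\,dy=k!/(a+1)^{k+1}$.
The sums to which we apply the Mecke formula are dominated by polynomials in the variables $\sum_iu_i^ke^{-u_i}$, which have all moments.

\emph{An identity for the covariance.}
We have $\partial B/\partial u_i=\pi e^{-u_i}(1-u_i+B)$, so $\sum_{i\ge1}u_i\,\partial B/\partial u_i=B-V$.
The Mecke formula and an integration by parts give
\[
2\E[x(B-V)]=\nu\E\int_0^\infty u\,\partial_u(x_y^2)\,du=-\nu\E\int(x_y^2-x^2)\frac{dy}y .
\]
Since $\sum_{i\ge1}e^{-u_i}/(Z-1)=1$, the Mecke formula also gives
\begin{equation}\label{eq:mecke}
\E x^2=\nu\E\int\frac{x_y^2\,dy}{Z-1+y},\qquad1=\nu\E\int\frac{dy}{Z-1+y}\ge\nu\E\pi .
\end{equation}
Combining these with $\E[xB]=\E x^2$ and $\E[xV]=\Cov(B,V)$,
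\[
\frac2\nu\Cov(B,V)=\E\int\bigl\{K(y)(x+\pi yw)^2-x^2\bigr\}\frac{dy}y,\qquad
K(y)=\frac{Z^2(Z-1+3y)}{(Z+y)^2(Z-1+y)} .
\]

\emph{Reduction to polynomials.}
We compute
\[
\frac{K(y)-1}y=\frac{Z(2-3y)+y(1-y)}{(Z+y)^2(Z-1+y)}\ge\kappa\,(2-3y),\qquad
\kappa=\frac Z{Z^3+Z^2-\frac4{27}}\le\frac{27}{50}\pi .
\]
Indeed, the denominator increases in $y$ and equals $Z^3+Z^2-\frac4{27}$ at $y=2/3$, where $2-3y$ changes sign.
Next,
\begin{align*}
\int\{(x+\pi yw)^2-x^2\}\frac{dy}y&=2(1-\beta)\pi x+\pi^2\Bigl(\frac14-\frac{\beta(1-\beta)}2\Bigr),\\
\int(2-3y)(x+\pi yw)^2dy&=\frac{x^2}2+\frac{\pi x}3+\pi^2\Bigl(\frac{47}{864}-\frac{5\beta}{72}-\frac{\beta^2}{12}\Bigr)\ge-\pi^2q(\beta),
\end{align*}
where $q(\beta)=\frac1{864}+\frac{5\beta}{72}+\frac{\beta^2}{12}>0$, and we used $x^2/2+\pi x/3\ge-\pi^2/18$.
Hence
\begin{equation}\label{eq:covlow}
\frac2\nu\Cov(B,V)\ge2(1-\beta)\E[\pi x]+\Bigl(\frac14-\frac{\beta(1-\beta)}2\Bigr)\E\pi^2-\frac{27}{50}q(\beta)\E\pi^3 .
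\end{equation}

\emph{The linear term.}
Let $L_1=\log(1+\pi)$ and $L_2=\int u\,dy/(Z+y)\le\pi$.
Since $\int u\,dy/(Z+y)^2=\pi L_1$, the Mecke formula gives $\beta=\nu\E L_2$ and $\E[\pi B]=\nu\E[\pi L_1]$.
By \eqref{eq:mecke}, $0\le\beta\le1$.
The inequality $s/(1-e^{-s})\le1+s/2+s^2/12$ gives
\[
L_2=\int_0^\pi\frac{\log(1+t)}t\,dt=\int_0^{L_1}\frac{s\,ds}{1-e^{-s}}\le L_1+\frac{L_1^2}4+\frac{L_1^3}{36}\le\frac{L_1}{1-L_1/4}.
\]
Both $L_2$ and $\pi(1-L_1/4)$ increase with $\pi\in(0,1)$, so they are nonnegatively correlated.
Thus
\[
\E[\pi B]\ge\nu\E[\pi(1-L_1/4)L_2]\ge\beta\,\E[\pi(1-L_1/4)] .
\]
Moreover, $(\pi-L_1)/\pi^2=\int y\,dy/(1+\pi y)\ge1-\log2>0.3$.
It follows that
\[
\E[\pi x]\ge-\tfrac\beta4\E[\pi L_1]\ge-\tfrac\beta4(\E\pi^2-0.3\,\E\pi^3).
\]
Substitute this into \eqref{eq:covlow} and use $\E\pi^2\ge\E\pi^3$:
\begin{align*}
\frac2\nu\Cov(B,V)&\ge(\beta-\tfrac12)^2\E\pi^2+\bigl(0.15\,\beta(1-\beta)-0.54\,q(\beta)\bigr)\E\pi^3\\
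&\ge(0.805\,\beta^2-0.8875\,\beta+0.249375)\,\E\pi^3 .
\end{align*}
The decimals are exact.
The quadratic is positive, since $0.8875^2<0.79<0.80<4\cdot0.805\cdot0.249375$.\qed

\subsection{Uniform expert moments and gradients}
Put $U_i=(\sqrt3-\xi_i)/(2\sqrt3)\sim\mathrm{Unif}[0,1]$, $\ell=2\sqrt3\lambda$ and $\nu=n/\ell$.
Let $\kappa_q$ be the cumulants of the law that gives the point $\ell U_i$ a weight proportional to $e^{-\ell U_i}$.
Define $\tilde\kappa_q$ in the same way from $1-U_i$, and set $Y_q=\sqrt\nu(\tilde\kappa_q-\kappa_q)$.
Differentiation gives
\begin{equation}\label{eq:Y}
g(\lambda)=\sqrt{\frac3{n\ell}}\,Y_1,\qquad\lambda g'(\lambda)=-\sqrt{\frac3{n\ell}}\,Y_2,\qquad\frac{dY_q}{d\log\ell}=(q-\tfrac12)Y_q-Y_{q+1}.
\end{equation}

\begin{lemma}[Uniform expert at all scales]\label{lem:unif}
Fix $\ell_0>0$ and $L\ge1$. For large $n$:
\begin{enumerate}
\item[(a)] $\|Y_q\|_p\le C_p$ for $q\le4$, all $p$, and $\ell_0\le\ell\le Ln$.
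\item[(b)] $\E[Y_1Y_2]\ge c>0$ for $\ell_0\le\ell\le Ln$.
\item[(c)] $\|g(\lambda)-\frac12(\min_i\xi_i+\max_i\xi_i)\|_2\le C(\nu^{3/2}/n+2^{-n/2})$ for all $\ell\ge n$, with $C$ absolute.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We check the hypotheses of Lemma~\ref{lem:linear} for $V_i=\ell U_i$, $W_i=\ell e^{-V_i}/(1-e^{-\ell})$ and $\varepsilon=\nu^{-1/2}$.
We have $\|W_iV_i^q\|_p\le C_p\ell^{1-1/p}$.
Since $\nu\ge1/L$, Rosenthal's inequality gives $\|A_q-\E A_q\|_p\le C_p\nu^{-1/2}$.

It remains to bound the ratios $R_q=A_q/A_0$.
Let $A_*=n^{-1}\sum_iW_ie^{V_i/2}$, so that $\E A_*\le C$.
The weighted law gives $(t,\infty)$ a mass of at most $e^{-t/2}A_*/A_0$.
Hence
\[
R_q\le C\bigl(1+\log_+A_*+\log_+(1/A_0)\bigr)^q .
\]
The first logarithm has exponential tails by Markov's inequality.
For the second, let $n_0=\min(n,\lceil\ell\rceil)$ and $A'=n_0^{-1}\sum_{i\le n_0}W_i$.
Then $A_0=\E[A'\mid A_0]$, and $a\mapsto\log_+^p(1/a)$ is convex.
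By Jensen's inequality we may replace $A_0$ by $A'$.
Finally, $A'\ge c\exp(-\min_{i\le n_0}V_i)$ and $\PP(\min_{i\le n_0}V_i>t)\le e^{-t/L}$.
So Lemma~\ref{lem:linear} applies, and (a) follows because $\kappa_q$ and $\tilde\kappa_q$ have the same population value.

(b) Since $\E A_q=q!+\cO(e^{-\ell/2})$, the same lemma gives, for $q=1,2$,
\begin{equation}\label{eq:bulk}
Y_q=\frac1{\sqrt n}\sum_iK_q(U_i)+\cO_{L^p}(\nu^{-1/2}+e^{-\ell/2}),\qquad K_q(t)=\sqrt\ell\,\bigl[\phi_q(\ell(1-t))-\phi_q(\ell t)\bigr],
\end{equation}
where $\phi_1(u)=(u-1)e^{-u}$ and $\phi_2(u)=(u^2-2u)e^{-u}$.
We have $\int_0^1K_q=0$, and as $\ell\to\infty$ the Gram matrix of $(K_1,K_2)$ tends to
\[
\Gamma=\Bigl(2\int_0^\infty\phi_q\phi_{q'}\Bigr)_{q,q'}=\begin{pmatrix}1/2&1/4\\1/4&1/2\end{pmatrix}.
\]
It suffices to show that every sequence $\ell=\ell_n\in[\ell_0,Ln]$ has a subsequence along which $\E[Y_1Y_2]$ has a positive limit.
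There are three cases.
\begin{itemize}
\item If $\ell$ converges, \eqref{eq:linear} and \eqref{eq:Y} give the limit $-\frac{\lambda^2}{\sqrt3}\frac d{d\lambda}\Sigma^{(\U)}(\lambda,\lambda)$. It is positive by Lemma~\ref{lem:import}(c).
\item If $\ell\to\infty$ and $\nu\to\infty$, the limit is $1/4$ by \eqref{eq:bulk}.
\item If $\nu\to\nu_0\in(0,\infty)$, then $\{\ell U_i\}$ and $\{\ell(1-U_i)\}$ converge jointly to independent Poisson processes of rate $\nu_0$.
The sums $\sum_iV_i^qe^{-V_i}$ converge jointly in law, since points beyond $R$ contribute at most $\nu\int_R^\infty u^qe^{-u}du$ in expectation.
Shifting the process by its first point shows that $(\kappa_1,\kappa_2)$ converges in law to $(E+B,V)$, where $E$ is exponential and independent of $(B,V)$.
By (a), $\E[Y_1Y_2]\to2\nu_0\Cov(B,V)$, which is positive by Lemma~\ref{lem:poisson}.
\end{itemize}

(c) Let $U_{(1)}=\min_iU_i$. Then
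\[
0\le\kappa_1/\ell-U_{(1)}\le\min\Bigl\{1,\ \sum_i(U_i-U_{(1)})e^{-\ell(U_i-U_{(1)})}\Bigr\}.
\]
Conditionally on a value $U_{(1)}\le1/2$, the sum consists of $n-1$ i.i.d.\ terms with mean at most $2\ell^{-2}$ and second moment at most $\ell^{-3}$.
Its $L^2$ norm is therefore at most $3\nu^{3/2}/n$.
The event $U_{(1)}>1/2$ has probability $2^{-n}$.
The other endpoint is symmetric.
\end{proof}

\subsection{The task threshold}
\begin{lemma}[Sign of the empirical gradient]\label{lem:sign}
Let $T(\ell)=\hE_\U[Y_1Y_2]$, and fix $\ell_0>0$ and $L\ge1$.
There is $\varsigma>0$ such that the following hold with high probability.
\begin{enumerate}
\item[(a)] If $m\ge(1+\epsilon)m_\star$, then $T\ge\varsigma$ on $[\ell_0,Ln]$.
\item[(b)] If $m\le(1-\epsilon)m_\star$, then $T(\ell_0)\ge\varsigma$, and $T(\ell)\le-\varsigma$ for some $\ell\in[\ell_0,\exp((\log n)^{1-\epsilon/9})]$.
\end{enumerate}
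\end{lemma}
\begin{proof}
Condition on the labels, and put $k=m_\U$, $I_0=\frac12\log\frac43$ and $\Lambda=(\log n)^{16}$.
Since $k/m\to1/2$ in probability, we may assume that $k\to\infty$, that $kI_0\ge(1+\epsilon/2)\log\log n$ in (a), and that $kI_0\le(1-\epsilon/2)\log\log n$ in (b).

\emph{Gaussian coupling.}
For each task independently, couple the empirical process of $(U_i)$ to a Brownian bridge $\mathbb W(t)-t\mathbb W(1)$ by the Koml\'os--Major--Tusn\'ady theorem.
Let $\Lambda\le\ell\le n/\Lambda$.
The kernel $K_q$ integrates to zero and has total variation $\cO(\sqrt\ell)$.
Integration by parts in \eqref{eq:bulk} thus gives $\|Y_q-\int K_q\,d\mathbb W\|_2\le C\Lambda^{-1/2}\log n$.

Restricting $\phi_q$ to $[\Lambda^{-1/2},\Lambda^{1/2}]$ changes the Wiener integral by $\cO(\Lambda^{-1/4})$ in $L^2$.
The restricted pair has covariance $\Gamma+\cO(\Lambda^{-1/2})$, and a linear map $I_2+\cO(\Lambda^{-1/2})$ makes this exactly $\Gamma$.
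We obtain $(G_1(\ell),G_2(\ell))\sim\mathcal N(0,\Gamma)$ such that $T^\circ=\hE_\U[G_1G_2]$ satisfies
\[
\E|T(\ell)-T^\circ(\ell)|\le C(\log n)^{-4}.
\]
So, on any deterministic set of at most $\log^2n$ scales in $[\Lambda,n/\Lambda]$, we have $|T-T^\circ|\le\varsigma$ with high probability.
At the scales $\ell=\Lambda^i$, the restricted kernels have disjoint supports up to endpoints, so the variables $T^\circ(\Lambda^i)$ are independent.

\emph{Large deviations.}
The variables $G_1+G_2$ and $G_1-G_2$ are independent, with variances $3/2$ and $1/2$.
Therefore
\[
\E e^{-tG_1G_2}=\bigl[(1+3t/4)(1-t/4)\bigr]^{-1/2},\qquad-4/3<t<4 .
\]
The minimum is $e^{-I_0}$, attained at $t=4/3$.
The Cram\'er rate function of $G_1G_2$ is thus finite and continuous, with value $I_0$ at zero.
Take $\varsigma$ small. Chernoff's bound in case (a) and Cram\'er's theorem in case (b) give, respectively,
\begin{align}
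\PP(T^\circ(\ell)\le3\varsigma)&\le e^{-k(I_0-4\varsigma)}\le(\log n)^{-1-\epsilon/4},\label{eq:up}\\
\PP(T^\circ(\ell)\le-2\varsigma)&\ge e^{-kI_0(1+\epsilon/4)}\ge(\log n)^{-1+\epsilon/4}.\label{eq:low}
\end{align}

\emph{Part (a).}
On each unit interval of $\log\ell$, Lemmas~\ref{lem:unif}(a) and~\ref{lem:sup} and \eqref{eq:Y} give
\[
\bigl\|\sup|T-\E T|\bigr\|_p\le C_pk^{-1/2},\qquad\bigl\|\sup|dT/d\log\ell|\bigr\|_p\le C_p .
\]
The ranges $[\ell_0,\Lambda]$ and $[n/\Lambda,Ln]$ are covered by $\cO(\log\log n)$ such intervals.
Use Lemma~\ref{lem:unif}(b) and the first bound with $p=4$.
For small $\varsigma$, they give $T\ge\varsigma$ on these ranges, except with probability $\cO(k^{-2}\log\log n)=o(1)$.

On $[\Lambda,n/\Lambda]$, the second bound with $p>16/\epsilon$ gives $|dT/d\log\ell|\le(\log n)^{\epsilon/16}$ with high probability.
Take a grid of mesh $(\log n)^{-\epsilon/8}$ in $\log\ell$.
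It has $\cO((\log n)^{1+\epsilon/8})$ points.
By \eqref{eq:up} and the coupling, $T\ge2\varsigma$ at all of them with high probability.
Between adjacent points, $T$ changes by $o(1)$.

\emph{Part (b).}
The claim at $\ell_0$ follows from Lemma~\ref{lem:unif} and Chebyshev's inequality.
Take the scales $\Lambda^i$ with $1\le i\le\lceil(\log n)^{1-\epsilon/8}\rceil$, which are at most $\exp((\log n)^{1-\epsilon/9})$.
By independence and \eqref{eq:low}, the probability that $T^\circ>-2\varsigma$ at all of them is at most $\exp(-(\log n)^{\epsilon/8})$.
The coupling transfers this to $T$.
\end{proof}

\subsection{Gaussian-mixture expert moments and gradients}
Write $\xi_i=a_nS_i+\sigma_nG_i$, with independent Rademacher $S_i$ and standard normal $G_i$, and let $\chi(\lambda)=a_n\sech^2(a_n\lambda)$.
The influence function in \eqref{eq:linear} is
\[
\varphi_\lambda=\partial_\lambda\bigl[S\tanh(a_n\lambda)\,\mathsf c(\sigma_n\lambda)+\mathsf s(\sigma_n\lambda)\bigr],
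\]
where $\mathsf c(t)=e^{-t^2/2}\cosh(tG)$ and $\mathsf s(t)=e^{-t^2/2}\sinh(tG)$.
For $0\le t\le1$, in every $L^p$, we have $\mathsf c-1=\cO(t^2)$, $\mathsf c'=\cO(t)$ and $\mathsf s'-G=\cO(t)$, and the higher derivatives are bounded.
Also $\chi$ and its derivatives decay exponentially.
Put $N_S=n^{-1/2}\sum_iS_i$ and $N_G=n^{-1/2}\sum_iG_i$.
For $0\le\lambda\le1/\sigma_n$ and $q\le2$, it follows that
\begin{equation}\label{eq:mix}
\sqrt n\,g(\lambda)=\chi(\lambda)N_S+\sigma_nN_G+\mathcal R(\lambda),\qquad\mathcal R^{(q)}(\lambda)=\cO_{L^p}\bigl(\sigma_n^2(1+\lambda)+n^{-1/2}\bigr).
\end{equation}

\begin{lemma}[Mixture gradients]\label{lem:mix}
With high probability, uniformly on $[\lambda_2(0),\lambda_-]$,
\[
\hE_\M[gg']\le-c\chi^2/n,\qquad\hE_\M|g'|\le C\chi/\sqrt n .
\]
At $\lambda_+$, with high probability, $\hE_\M[gg']\ge c\sigma_n^3/n$ and $\hE_\M|g'|\le C\sigma_n^2/\sqrt n$.
\end{lemma}
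\begin{proof}
We have $\lambda_-=\cO(\log(1/\sigma_n))$.
By \eqref{eq:mix} and Lemma~\ref{lem:sup}, the supremum of $|\mathcal R|+|\mathcal R'|$ over $[0,\lambda_-]$ has $L^2$ norm $o(\sigma_n)$.
On $[\lambda_2(0),\lambda_-]$, we have $-\chi'\asymp\chi\ge\delta\sigma_n$.
Since $\hE_\M N_S^2\to1$ and $\hE_\M[N_SN_G]\to0$ in probability, $n\hE_\M[gg']=(1+o_\PP(1))\chi\chi'$ uniformly there.
The bound on $\hE_\M|g'|$ follows in the same way.

At $\lambda_+$, apply Lemma~\ref{lem:linear} with $W=e^{\pm\lambda_+\xi}/M_\M(\lambda_+)$ and $V=(\xi\mp a_n)/\sigma_n$.
Since $e^{-2a_n\delta/\sigma_n}\sigma_n^{-q}\to0$, we have
\[
WV^q\to2\cdot\mathbf 1\{S=\pm1\}\,e^{\pm\delta G-\delta^2/2}G^q\quad\text{in every }L^p .
\]
In terms of the corresponding cumulants, $g=\frac{\sigma_n}2(\kappa_1^++\kappa_1^-)$ and $g'=\frac{\sigma_n^2}2(\kappa_2^+-\kappa_2^-)$.
Their population values cancel by symmetry.
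Up to $o(1)$ in $L^p$, the variables $\sqrt n\,g/\sigma_n$ and $\sqrt n\,g'/\sigma_n^2$ are therefore normalized sums of copies of $\Phi_\delta=e^{\delta SG-\delta^2/2}(G-\delta S)$ and $\partial_\delta\Phi_\delta$.
Since $\E\Phi_\delta^2=(1+\delta^2)e^{\delta^2}$, we get $n\sigma_n^{-3}\E[gg']\to\delta(2+\delta^2)e^{\delta^2}>0$.
Chebyshev's inequality completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:expert}}
The flow is $d\lambda_k/dt=-\hE[e\,w_k\,g'(\lambda_k)]$.
The trained gates enter only through \eqref{eq:gates}, so reusing the tasks of Stage~1 causes no difficulty.
By \eqref{eq:linear} and Lemma~\ref{lem:sup}, $\hE_j\sup_{|\lambda|\le1}(|g|+|g'|)=\cO_\PP(n^{-1/2})$.

\emph{The first expert.}
We have $ew_1=g_1+\cO(\gamma\log n)$ on Gaussian tasks and $ew_1=\cO(\gamma\log n)$ on the others.
By \eqref{eq:linear} and Lemmas~\ref{lem:sup} and~\ref{lem:import}(b), uniformly over $|\lambda_1|\le1$ and all $\lambda_2$,
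\[
n\frac{d\lambda_1}{dt}=-\frac{\lambda_1}2\bigl(2\sinh\lambda_1^2+\lambda_1^2\cosh\lambda_1^2\bigr)+o(1).
\]
Thus $\lambda_1$ stays in $[-1,1]$, enters $[-\delta,\delta]$ within time $n/\delta^3$, and never leaves.
All bounds below are uniform over $|\lambda_1|\le1$.

\emph{Effect of Gaussian tasks on the second expert.}
We use an estimate of \citet{eppert}.
Observations at distance at least $u$ from the maximum receive total attention at most $\min(1,ne^{-\lambda u})$.
Integrating against $2u\,du$, and arguing likewise at the minimum, gives $|g'(\lambda)|\le C\lambda^{-2}\log^2n$.
Since $\hE_\G|e|\le Cn^{-1/2}$,
\begin{equation}\label{eq:leak}
\bigl|\hE_\G[e\,w_2\,g'(\lambda_2)]\bigr|\le C\gamma n^{-1/2}\lambda_2^{-2}\log^2n .
\end{equation}

\emph{Uniform alternative.}
Let $\lambda_2\in[\lambda_2(0),n/\delta]$ and $\ell=2\sqrt3\lambda_2$.
By Lemmas~\ref{lem:unif}(a) and~\ref{lem:sup}, we may assume that $|Y_1|,|Y_2|\le n^{1/20}$ at all these scales and on all uniform tasks.
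On those tasks, \eqref{eq:gates} and regularity give $ew_2=g_2+\bar r_\U\mu+\cO(n^{-6/5})$.
By \eqref{eq:Y} and \eqref{eq:leak},
\[
\frac{d\lambda_2}{dt}=\frac{m_\U}m\cdot\frac{\sqrt3}{2n\lambda_2^2}\Bigl(T(\ell)+\sqrt{n\ell/3}\;\bar r_\U\,\hE_\U[\mu Y_2]+o(1)\Bigr).
\]
The middle term vanishes for the softmax MoE.
For the GLU it is $o(1)$, because $\sqrt{n\ell}\,|\bar r_\U|\le C$ and Lemma~\ref{lem:sup} gives $\sup_\ell|\hE_\U[\mu Y_2]|=\cO_\PP(m^{-1/2}\log n)$.

In case (a) of Lemma~\ref{lem:sign}, $d\lambda_2/dt\ge c/(n\lambda_2^2)$ on the whole range.
So $\lambda_2$ passes $n/\delta$ within time $\cO(n^4)$ and cannot return.
In case (b), the velocity is positive at $\lambda_2(0)$ and negative at a larger point below $\exp((\log n)^{1-\epsilon/9})$.
Then $\lambda_2$ stays between these two points forever.

\emph{Mixture alternative.}
On mixture tasks, $ew_2=g_2+\cO(\gamma\log n)$, and $\gamma\sqrt n\log^2n=o(\sigma_n)$.
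By Lemma~\ref{lem:mix}, these tasks contribute at least $c\sigma_n^2/n$ to the velocity on $[\lambda_2(0),\lambda_-]$, and at most $-c\sigma_n^3/n$ at $\lambda_+$.
At $\lambda_+$, the bound \eqref{eq:leak} is $o(\sigma_n^3/n)$.
For the softmax MoE, it is also $o(\sigma_n^2/n)$ on $[\lambda_2(0),\lambda_-]$.

The GLU needs a finer bound on this interval, where $\lambda_2\le\log n$.
By \eqref{eq:gates},
\[
\hE_\G[e\,w_2\,g'(\lambda_2)]=\bar w_{2\G}\,\hE_\G[g(\lambda_1)g'(\lambda_2)]+\cO(n^{-2+\epsilon/4}).
\]
Since $m\ge\epsilon n$, Lemma~\ref{lem:sup} on $\cO(\log n)$ unit squares shows that the last average is uniformly within $n^{-1+o(1)}$ of its mean.
We bound the mean by Gaussian integration by parts, as \citet{eppert} do.
Under $\G$, $\varphi_{\lambda_1}(x)=x\Psi(x)-\Psi'(x)$, where $\Psi(x)=e^{-\lambda_1^2/2}\cosh(\lambda_1x)\le e^{|x|}$.
If $P_i$ denotes the attention weight of $\xi_i$, then
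\[
\partial_{\xi_i}\partial_\lambda h=P_i\bigl[2(\xi_i-h)+\lambda((\xi_i-h)^2-\partial_\lambda h)\bigr].
\]
Hence \eqref{eq:linear} gives
\begin{align*}
|\E_\G[g(\lambda_1)g'(\lambda_2)]|
&\le\frac1n\Bigl|\E\sum_i\Psi(\xi_i)\,\partial_{\xi_i}g'(\lambda_2)\Bigr|+\frac Cn\|\xi_*^2\|_2\\
&\le\frac{C\log n}n\bigl\|e^{\xi_*}(1+\xi_*)^2\bigr\|_2=n^{-1+o(1)}.
\end{align*}
The Gaussian contribution is thus $\cO(n^{-2+\epsilon/4})=o(\sigma_n^2/n)$.

In both architectures, $\lambda_2$ therefore reaches $\lambda_-$ within time $\cO(n\sigma_n^{-2}\log n)=o(n^2)$.
The velocity points inward at both ends of $[\lambda_-,\lambda_+]$, so $\lambda_2$ remains there.
Since $t_\theta\le n^3$, all the entry times above precede $n^5$.\qed

\section{Additional results}\label{app:aux}
We use four classical facts.
\begin{itemize}
\item \emph{Rosenthal's inequality} \citep{rosenthal}. For centered i.i.d.\ $X_i$ and $p\ge2$,
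$\|k^{-1}\sum_{i\le k}X_i\|_p\le C_p(k^{-1/2}\|X_1\|_2+k^{1/p-1}\|X_1\|_p)$.
\item \emph{The Mecke formula} \citep[Theorem 4.1]{last}. For a Poisson process $\Pi$ of rate $\nu$ on $(0,\infty)$ and nonnegative or integrable $F$,
$\E\sum_{u\in\Pi}F(u,\Pi)=\nu\E\int_0^\infty F(u,\Pi\cup\{u\})\,du$.
\item \emph{The Koml\'os--Major--Tusn\'ady theorem} \citep{kmt}. The uniform empirical process $\alpha_n(t)=\sqrt n(F_n(t)-t)$ can be coupled to a Brownian bridge $\mathbb B$ so that
$\PP(\sqrt n\sup_t|\alpha_n-\mathbb B|>C\log n+x)\le Ce^{-cx}$ for all $x>0$, with absolute constants.
\item \emph{Cram\'er's theorem} \citep[Theorem 2.2.3]{dembo}. For real i.i.d.\ $X_i$ and open $O$,
$\liminf_kk^{-1}\log\PP(\bar X_k\in O)\ge-\inf_OI$, where $I(x)=\sup_t\{tx-\log\E e^{tX_1}\}$.
\end{itemize}

\begin{lemma}[Linearization of weighted cumulants]\label{lem:linear}
Let $(W_i,V_i)_{i\le n}$ be i.i.d., with $W_i>0$ and $\E W_i=1$.
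Put $A_q=n^{-1}\sum_iW_iV_i^q$ and $R_q=A_q/A_0$.
Let $\kappa_q$ and $\bar\kappa_q$ be the cumulants determined by the moments $(R_q)$ and $(\E A_q)$.
Suppose that, for $0\le q\le4$ and all $p$,
\[
|\E A_q|+\|R_q\|_p\le C_p,\qquad\|A_q-\E A_q\|_p\le C_p\varepsilon .
\]
Then $\kappa_q-\bar\kappa_q=\cO_{L^p}(\varepsilon)$ for $q\le4$, and it equals its first-order Taylor term in $A-\E A$ up to $\cO_{L^p}(\varepsilon^2)$.
For $q=1$ and $q=2$, these terms are the averages of $W_i(V_i-\bar\kappa_1)$ and $W_i((V_i-\bar\kappa_1)^2-\bar\kappa_2)$.
The hypotheses hold with $\varepsilon=n^{-1/2}$ if $\|W_1V_1^q\|_p\le C_p$ and $\|\max_i|V_i|\|_p\le C_pn$ for all $p$ and $q\le4$.
\end{lemma}
\begin{proof}
The identity $R_q-\E A_q=(A_q-\E A_q)-R_q(A_0-1)$ and H\"older's inequality give $R_q-\E A_q=\cO_{L^p}(\varepsilon)$.
Replacing $R_q$ by $\E A_q$ on its right side then costs $\cO_{L^p}(\varepsilon^2)$.
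Cumulants are polynomials in the moments, so the expansions follow.
For the last claim, Rosenthal's inequality bounds $A_q-\E A_q$ and shows that $\PP(A_0<1/2)$ decays faster than any power of $n$.
On that event use $|R_q|\le\max_i|V_i|^q$, and off it use $|R_q|\le2|A_q|$.
\end{proof}

\begin{lemma}[Uniform averages]\label{lem:sup}
Let $F,F_1,\dots,F_k$ be i.i.d.\ smooth random functions on a unit interval, with $\|F(s)\|_p+\|F'(s)\|_p\le a$ for all $s$ and some $p\ge2$.
Then
\[
\bigl\|\sup|F|\bigr\|_p\le a,\qquad\Bigl\|\sup\bigl|k^{-1}\textstyle\sum_bF_b-\E F\bigr|\Bigr\|_p\le C_p\,a\,k^{-1/2}.
\]
The same holds on a unit square if the $L^p$ norms of $F$, $\partial_1F$, $\partial_2F$ and $\partial_1\partial_2F$ sum to at most $a$.
\end{lemma}
\begin{proof}
Use $\sup|F|\le\int(|F|+|F'|)$, once in each variable, followed by Minkowski's inequality.
For the second bound, apply this to the centered average and use Rosenthal's inequality pointwise.
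\end{proof}

\end{document}
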